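# Technology Diffusion with Hidden Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *technology diffusion* problem of Goldberg and Liu, a vertex activates when it would lie in an active component of size at least its threshold, and we seek a smallest seed set that activates the whole graph. Könemann, Sadeghian and Sanità gave an $O(\min\{r,l\}\log n)$-approximation, where $r$ is the diameter and $l$ is the number of distinct thresholds. We ask whether the thresholds need to be known in advance. In our model the graph is known, the thresholds are fixed but hidden, and a vertex discloses its threshold only when some active component is large enough for it to join.

We give a randomized strategy whose expected number of seeds is $O(\log^2 n)$ times the full-information optimum. Given the vertex from which the cascade should grow, we attain this bound in polynomial time. Without that vertex we need exhaustive search, or one more logarithmic factor. Every strategy loses a factor $\Omega(\log^2 n/\log\log n)$. Without randomization, or without disclosure, the loss is $\Omega(\sqrt n)$.

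**Keywords:** Online Algorithms, Approximation Algorithms, Technology Diffusion

## 1 Introduction

A new protocol is of little use to the first network that deploys it, and its sponsor must pay early adopters until the others follow by themselves. Which adopters should be paid? The algorithmic study of this question goes back to Domingos and Richardson [8] and to Kempe, Kleinberg and Tardos [16], in whose models an individual is influenced by her neighbours. Goldberg and Liu [11] observed that a communication technology is valued by the number of users who can be reached through it. They proposed a model in which a vertex responds to the size of its active component.

The approximation algorithms for this model [9, 11, 18] take all thresholds as input. Yet, as Goldberg and Liu point out, thresholds are private business information. A sponsor may be able to find out who would adopt at the present size of the deployment. It is much harder to find out who will adopt when the deployment is ten times as large. In this paper we determine the cost of this ignorance, up to a factor $O(\log\log n)$.

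### 1.1 Hidden-threshold model

As in [11], let $G=(V,E)$ be a connected graph on $n$ vertices with thresholds $\theta(v)\in\{2,\dots,n\}$. Seeds are active, and active vertices stay active. If $\mathcal A$ is the current active set, then $v$ activates when its component in $G[\mathcal A\cup\{v\}]$ has at least $\theta(v)$ vertices. The *technology diffusion* problem (TD) asks for a smallest seed set that activates $V$. We write $\mathrm{opt}$ for its size.

In *online* TD, a planner knows $G$, while the thresholds are fixed in advance and hidden. A vertex $v$ *discloses* $\theta(v)$ as soon as some active component, adjacent to $v$ or not, has at least $\theta(v)-1$ vertices. The planner adds seeds one at a time, watching the activations and disclosures in between, until all vertices are active. A strategy is *$\alpha$-competitive* if its expected number of seeds is at most $\alpha\cdot\mathrm{opt}$ on every instance. The process is monotone, so the final seed set is also feasible for TD.

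Following [11, 18], a *connected activation sequence* with *anchor* $s$ is an ordering $s=v_1,\dots,v_n$ of $V$ in which every prefix induces a connected graph. Its seed set is $\{v_t : t<\theta(v_t)\}$. Let $k_s$ be the smallest size of such a seed set. Goldberg and Liu [11, Lemma 2.1] proved that

$$\min_s k_s\le 2\,\mathrm{opt}. \tag{1}$$

### 1.2 Previous work and our results

Let $r$ be the diameter of $G$, and let $l$ be the number of distinct thresholds. Goldberg and Liu gave an $O(rl\log n)$-approximation for TD and showed that TD is as hard as set cover. Könemann, Sadeghian and Sanità [18] improved the ratio to $O(\min\{r,l\}\log n)$. Efsandiari et al. [9] asked whether the dependence on $r$ and $l$ can be avoided, and obtained $O(\log l)$ on spiders.

Our question is suggested by the second algorithm of [18], which treats the threshold values in increasing order and never looks ahead. Given a best anchor and the list of values, it is a deterministic $O(l\log n)$-competitive strategy. Our main result removes the factor $l$.

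**Theorem 1.** *Online TD has randomized strategies with the following guarantees.*

1. *For any given anchor $s$, a polynomial-time strategy uses $O(k_s\log^2 n)$ seeds in expectation.*
2. *With no anchor given, there is an $O(\log^2 n)$-competitive strategy, which uses exhaustive search.*
3. *With no anchor given, there is a polynomial-time $O(\log^3 n)$-competitive strategy.*

When the thresholds are known, we can simulate the first strategy from every anchor. By (1), this is a randomized polynomial-time $O(\log^2 n)$-approximation for TD.

The closest online results concern set cover [1], submodular cover [12] and node-weighted Steiner trees [5, 13, 21]. The first two problems have no connectivity requirement. In the third, the adversary names the terminals and the weights are fixed. Our planner must decide whom to connect, and vertices become free as the cascade grows.

We first reduce TD to a fractional covering problem, by cutting an optimal cascade into pieces at every distance scale. This is in the spirit of the analysis of online Steiner trees [14]. We solve the covering problem by the multiplicative updates of [1], with coverage truncated as in knapsack-cover inequalities [7]. As in [5, 13], we inflate the costs of the set-cover-like part by $\log n$. Two further steps each save a logarithm. A halving rule pays for rebuilding a piece as it grows, and a rounding scheme loses only a constant on the distant pieces.

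We complement Theorem 1 with lower bounds.

**Theorem 2.** *The following hold for online TD, even if an anchor $s$ is given and the strategy is compared with $k_s$.*

1. *Every randomized strategy has ratio $\Omega(\log^2 n/\log\log n)$. Every polynomial-time randomized strategy has ratio $\Omega(\log^2 n)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *Every deterministic strategy has ratio $\Omega(l)$ on instances with $r=4$ and $l=\Theta(\sqrt n)$.*
3. *If the planner sees activations but no disclosures, every randomized strategy has ratio $\Omega(\sqrt n)$, even for $r=4$ and $l=3$.*

The first part follows by a reduction from the set cover bounds of Levin [20] and Korman [19]. It shows that Theorem 1(1) is optimal among polynomial-time strategies, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The second part shows that no deterministic algorithm without look-ahead can avoid the factor $l$ of [18].

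## 2 A fractional algorithm for a given anchor

Fix an anchor $s$, and let $\lambda=\lceil\log_2 n\rceil$. We proceed in steps $t=2,\dots,n$, and step $t$ must produce an active component with at least $t$ vertices. At the start of step $t$ we therefore know

$$W_t=\{v:\theta(v)\le t\}.$$

The *price* of a vertex set $C$ in step $t$ is $|C\setminus W_t|$. Prices never increase. As in [18], let $\Gamma_t(u)$ be the vertex set of the component of $u$ in $G[W_t\cup\{u\}]$.

For a set $S\ni s$, let $R_t(S)$ be the vertex set of the component of $s$ in $G[S\cup W_t]$. Call $S$ *$t$-good* if $|R_\tau(S)|\ge\tau$ for all $\tau\le t$. The seed set of a connected activation sequence anchored at $s$ is $n$-good.

**Lemma 2.1.** *If $S$ is $t$-good, then seeding $S$ activates $R_t(S)$.*

*Proof.* We have $R_1(S)\subseteq S$. Suppose that $\tau\le t$ and that $R_{\tau-1}(S)$ is active. Then the active component of $s$ has at least $\tau-1$ vertices, so each of its neighbours in $W_\tau$ joins it. This continues until it contains $R_\tau(S)$. ∎

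It is thus enough to have seeded a $t$-good set by the end of every step $t$. We will need to find large connected sets of small price. The next lemma adapts the greedy profits of Khuller, Purohit and Sarpatwar [17].

**Lemma 2.2.** *Given $W_t$, a vertex $u$ and an integer $b\ge1$, we can find in polynomial time a connected set $C\ni u$ of price at most $8b$ such that $|C|\ge|C^*|/2$ for every connected set $C^*\ni u$ of price at most $b$.*

*Proof.* Let $W=W_t\setminus\{u\}$. For $w\notin W$, let $\Gamma(w)$ be its component in $G[W\cup\{w\}]$, and extend $\Gamma$ to sets by taking unions. Define a graph $H$ on $V\setminus W$ by joining two vertices if they are adjacent in $G$ or their $\Gamma$-sets meet. The set $L=C^*\setminus W$ is connected in $H$, has at most $b+1\le 2b$ vertices, and satisfies $C^*\subseteq\Gamma(L)$.

Order the vertices of $H$ greedily, always taking a vertex $w$ for which $\Gamma(w)$ covers the most new vertices. Call this number the profit $\pi(w)$. Let $L'$ consist of the first $|L|$ vertices that cover something new in $\Gamma(L)$, or of all such vertices if there are fewer.

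We claim that $\pi(L')\ge|\Gamma(L)|/2$. Otherwise $|L'|=|L|$, and more than half of $\Gamma(L)$ is uncovered whenever a member of $L'$ is taken. By the greedy rule, each member then has profit above $|\Gamma(L)|/(2|L|)$, a contradiction.

Every member of $L'$ lies in $L$ or is adjacent to $L$ in $H$. Hence $H$ has a tree through $u$ with at most $4b$ vertices and profit at least $|C^*|/2$. Finding a tree with the fewest edges that meets a profit quota has a 2-approximation [10, 15]. We force the tree to contain $u$ by adding $n$ to both $\pi(u)$ and the quota. Try all quotas $1,\dots,n$, and among the resulting trees $T$ with at most $8b$ vertices take one of largest profit. Then $C=\Gamma(V(T))$ is connected, has price at most $8b$, and has at least $\pi(T)\ge|C^*|/2$ vertices. ∎

The algorithm maintains a *base* $B\ni s$ of vertices that the rounding must keep connected to $s$. Let $d(v)$ be the smallest number of vertices outside $B\cup W_t$ on a path from $v$ to $B$, counting $v$ itself. Clearly

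$$|d(u)-d(v)|\le|C\setminus W_t|\qquad\text{if $C$ is connected and } u,v\in C. \tag{2}$$

The algorithm also maintains a weight $x_a$ and a set $C_a$ for each *item* $a$. There are two kinds of items.

- Every vertex $u$ is a *near item* of cost $c_u=\lambda$, with $C_u=\Gamma_t(u)\setminus B$. It is *live* if $1\le d(u)\le17$.
- Every pair $a=(u,j)$ with $u\in V$ and $0\le j\le\lambda$ is a *far item* of *scale* $j$ and cost $c_a=2^j$. It stores a connected set $C_a\ni u$ of price at most $8\cdot2^j$. It is *live* if $16\cdot2^j<d(u)\le35\cdot2^j$.

By (2), a live far item $a$ of scale $j$ satisfies

$$8\cdot 2^j<d(v)\le43\cdot2^j\qquad\text{for all } v\in C_a. \tag{3}$$

So the set of every live item is nonempty and disjoint from $B$. The *near load* of a vertex $v$ is the total weight of the live near items whose sets contain $v$. Its *far load* is defined in the same way. Distances, loads and the sets of near items always refer to the current $t$ and $B$.

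---

**ALGORITHM 1:** GrowBase

**Input:** Graph $G$, anchor $s$, and the sets $W_2,W_3,\dots$, one per step.
**Output:** A base and item weights at the end of every step.

Set $B=\{s\}$, all $x_a=n^{-3}$, and all $C_{(u,j)}=\{u\}$. For $t=2,\dots,n$:

1. For each far item $a=(u,j)$, compute $C$ by Lemma 2.2 with $b=2^j$. If $|C|\ge2|C_a|$, replace $C_a$ by $C$ and halve $x_a$.
2. While some $v\notin B$ has $d(v)=0$, or near load at least 1, or far load at least 1, add one such $v$ to $B$.
3. Let $D=t-|B|$. If $D\le0$ or $\sum_{a\text{ live}}x_a\min\{|C_a|,D\}\ge71D$, end the step.
4. Otherwise *boost*: multiply the weight of every live item $a$ by $1+\dfrac{\min\{|C_a|,D\}}{c_aD}$, and return to line 2.

---

In Section 4 we will sometimes *restart* the algorithm right after a boost. A restart in step $t$ takes a $t$-good set $S_0$, sets $B=R_t(S_0)$, and halves all weights. Restarts cut the run into *epochs*, and for the first epoch we let $S_0=\{s\}$. Within an epoch, no distance $d(v)$ increases.

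We now show that one cheap family of items makes progress in every boost.

**Lemma 2.3.** *There is a fixed set $\mathcal I^*$ of items, of total cost at most $7k_s\lambda$, such that at every boost*

$$\sum_{a\in\mathcal I^*\text{ live}}\min\{|C_a|,D\}\ge D/4 .$$

*Proof.* Let $v_1,\dots,v_n$ be a connected activation sequence anchored at $s$ whose seed set $K$ has size $k=k_s$. Note that $s\in K$. Let $O_t=\{v_1,\dots,v_t\}$, so that $O_t\subseteq K\cup W_t$.

Join every vertex other than $s$ to an earlier neighbour. This gives a spanning tree $\mathcal T$, rooted at $s$, in which each $O_t$ is a subtree. Let $\kappa(v)$ be the nearest ancestor of $v$ in $K$, possibly $v$ itself. Contracting every $v$ into $\kappa(v)$ gives a tree on $K$. Write down an Euler tour of this tree as a sequence of $2k-1$ vertices.

For every $j$ with $2^j\le k$, cut the sequence into at most $3k/2^j$ blocks of at most $2^j$ consecutive entries. A block *owns* the vertices whose first appearance it contains. If it owns any, its *centre* is the owned vertex that comes first in $v_1,\dots,v_n$. Different blocks of the same scale have different centres.

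Let $\mathcal I^*$ consist of the near items in $K$ and the far items $(u,j)$ for which $u$ is a centre at scale $j$. Its cost is at most $k\lambda+3k(\lambda+1)\le7k\lambda$.

Consider a boost in step $t$. For a far item $a\in\mathcal I^*$ of scale $j$ with block $P$, let

$$Z_a=\{v\in O_t:\kappa(v)\text{ appears in }P\}.$$

This is the intersection of two subtrees of $\mathcal T$, so it is connected. Its price is at most $2^j$.

Take any $v\in O_t\setminus B$, and let $w=\kappa(v)$. Then $w\in O_t$ and $v\in\Gamma_t(w)$, so $d(w)\ge d(v)\ge1$ by line 2. The tree path from $s$ shows that $d(w)\le k$.

If $d(w)\le17$, then the near item $w$ is live and $v\in C_w$. Otherwise choose $j\ge0$ with $17\cdot2^j<d(w)\le34\cdot2^j$. Let $u$ be the centre of the block of scale $j$ that owns $w$, and let $a=(u,j)$. As $u$ comes no later than $w$, the set $Z_a$ contains $u$, $w$ and $v$. By (2), $a$ is live. By Lemma 2.2 and line 1, $|C_a|\ge|Z_a|/4$.

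It follows that $\sum_{a\in\mathcal I^*\text{ live}}|C_a|\ge|O_t\setminus B|/4\ge D/4$. Truncating the terms at $D$ preserves this bound. ∎

**Lemma 2.4.** *At any time, if there have been $e$ restarts, there have been at most $28k_s\lambda(5\lambda+e)$ boosts. Each boost increases $\sum_ac_ax_a$ by less than $71$.*

*Proof.* The second claim follows from line 3. For the first, let $c^*$ be the cost of $\mathcal I^*$, and let

$$\Phi=\sum_{a\in\mathcal I^*}c_a\log_2x_a .$$

Initially $\Phi\ge-3\lambda c^*$. Before a boost all loads are below 1, so all live weights are below 1. Hence no weight ever exceeds 2, and $\Phi\le c^*$.

Since $\log_2(1+y)\ge y$ on $[0,1]$, Lemma 2.3 shows that each boost increases $\Phi$ by at least $1/4$. A stored set doubles in size at most $\lambda$ times, so line 1 decreases $\Phi$ by at most $\lambda c^*$ in total. Each restart decreases $\Phi$ by $c^*$. The number of boosts is therefore at most $4c^*(4\lambda+1+e)$. ∎

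In particular, Algorithm 1 without restarts runs in polynomial time.

## 3 An $O(\log^2 n)$-competitive strategy for a given anchor

In this section we turn the weights into seeds. Algorithm 1 is deterministic and never sees the seeds, so its whole run is independent of the random choices below. We omit the routine discretization of real random numbers.

Near items have inflated costs, so we can afford to sample them $O(\log n)$ times.

**Lemma 3.1.** *Let $D\ge1$, and let nonempty sets $C_u$ have weights $x_u$. Suppose that every vertex has load below 1 and that $\sum_ux_u\min\{|C_u|,D\}\ge5D$. If each set is selected independently with probability $x_u$, then the selected sets cover at least $D$ vertices with probability at least $1/2$.*

*Proof.* Examine the sets in a fixed order, and stop once $D$ vertices are covered. Let $g_u$ be the number of uncovered vertices of $C_u$ when it is examined, truncated at $D$. The values $g_u$ of the examined sets that are selected sum to less than $2D$. Hence $\mathbb E\big[\sum_{u\text{ examined}}x_ug_u\big]\le2D$.

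If the final union $U$ has fewer than $D$ vertices, then all sets were examined, and

$$\sum_ux_ug_u\ge5D-\sum_ux_u|C_u\cap U|\ge4D.$$

Markov's inequality completes the proof. ∎

For far items we can afford only a constant loss. We will cut their weights into units of $1/N$, called *tokens*. A token $z$ has a scale $j(z)\in\{0,\dots,\lambda\}$ and a fixed nonempty set $C_z\subseteq V$.

Consider a sequence, fixed in advance and starting with no tokens, of *updates* and *requests*. An update inserts a new token or deletes a present one. A request is an integer $D\ge1$ such that the tokens present satisfy the following conditions.

- (a) Every vertex lies in the sets of at most $N$ tokens, and these have at most three different scales.
- (b) $\sum_z\min\{|C_z|,D\}\ge65ND$.

At a request we may buy present tokens, paying $2^{j(z)}$ for $z$. The request is *met* if the sets of the bought tokens that are still present cover at least $D$ vertices.

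**Lemma 3.2.** *There is a randomized online algorithm that meets every request and pays $O(Y/N)$ in expectation, where $Y$ is the sum of $2^{j(z)}$ over all tokens ever inserted. Its running time is polynomial in $n$, $N$ and the length of the sequence.*

*Proof.* We maintain two rules under all updates, and use one of them at each request. Both ensure that an update of scale $j_0$ disturbs only scales $j\le j_0$, an idea from weighted paging [3]. It suffices to charge $O(2^{j_0}/N)$ to each such update.

*Rule 1: at least $N$ present tokens have $|C_z|\ge D$.*

Order the tokens by decreasing $|C_z|$, breaking ties by insertion time. At the end of the order, add $N$ permanent dummy tokens of scale $\lambda+1$. Let $F_j$ consist of the first $N$ present tokens of scale at least $j$, and let $Q_j\subseteq F_j$ be those of scale exactly $j$. Then $F_j\cap F_{j+1}=F_j\setminus Q_j$.

As in min-wise sampling [6], give every token an independent uniform label. Let $z_{\lambda+1}$ be the dummy with the smallest label. For $j=\lambda,\dots,0$, let $z_j=z_{j+1}$ if $z_{j+1}\in F_j$, and otherwise let $z_j$ be the token of $Q_j$ with the smallest label. By induction, $z_j$ is uniform on $F_j$ and depends only on labels of scale at least $j$, and the second case has probability $|Q_j|/N$.

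At the request we buy $z_0$, unless we own it already. As $z_0\in F_0$, its set has at least $D$ vertices.

If the token bought has scale $j$, then it equals $z_j$, and we charge it to the last change of $z_j$. Let $p_j$ be the probability that a given update of scale $j_0$ changes $z_j$, and use primes for the state after the update. For $j>j_0$ we have $p_j=0$. For $j\le j_0$ we have $|F_j\triangle F_j'|\le2$, and $z_j$ changes only in one of three events:

- $z_{j+1}$ changes.
- $z_{j+1}\in F_j\triangle F'_j$. This has probability at most $2/N$.
- $z_{j+1}\notin F_j$, and the smallest labels of $Q_j$ and $Q'_j$ differ. This is impossible if $Q_j$ is empty. Otherwise, by independence, it has probability at most $(|Q_j|/N)(2/|Q_j|)=2/N$.

Hence $p_j\le p_{j+1}+4/N$. The expected charge to the update is at most $\sum_{j\le j_0}2^j\cdot4(j_0-j+1)/N\le16\cdot2^{j_0}/N$.

*Rule 2: fewer than $N$ present tokens have $|C_z|\ge D$.*

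Let *cell* $(i,j)$ contain the present tokens of scale $j$ with $2^i\le|C_z|<2^{i+1}$. Let $m_{ij}$ be their number, and let $m_i=\sum_jm_{ij}$. Choose $\rho\in\{0,\dots,N-1\}$ uniformly at the outset, and give each cell the *target*

$$h_{ij}=\left\lfloor\frac{\rho+\sum_{j'\ge j}m_{ij'}}N\right\rfloor-\left\lfloor\frac{\rho+\sum_{j'>j}m_{ij'}}N\right\rfloor .$$

Then $\mathbb E[h_{ij}]=m_{ij}/N$, $\;h_{ij}<m_{ij}/N+1$, and $\sum_jh_{ij}\ge\lfloor m_i/N\rfloor$.

Divide the history of each cell into *phases*. A phase that begins with $m$ tokens in the cell includes the next $\lfloor m/4\rfloor$ updates of that cell. The update after those begins a new phase.

A token bought under this rule is *held* until it is deleted or the phase of its cell ends. Let $U_j$ be the union of the sets of the held tokens of scale $j$. A token $z$ of scale $j$ is *fresh* if $|C_z\setminus U_j|\ge|C_z|/2$. A cell is *blocked* if more than half of its tokens are not fresh.

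At the request, as long as some unblocked cell holds fewer tokens than its target, we buy and hold a uniformly random fresh token of that cell.

We first show that this meets the request. Fix $j$, and list the held tokens of scale $j$ in order of purchase. At least half of the set of each lies outside the sets of its predecessors. So the sum of $h_{ij}2^i$ over the unblocked cells is at most $2|U_j|$.

In a blocked cell, more than $m_{ij}/2$ tokens have more than $2^{i-1}$ vertices in $U_j$. Condition (a) therefore gives $\sum_{i\text{ blocked}}m_{ij}2^i\le4N|U_j|$. Each blocked cell also has $2^i<2|U_j|$, so $\sum_{i\text{ blocked}}2^i\le4|U_j|$. Altogether,

$$\sum_ih_{ij}2^i\le10|U_j| .$$

By (b), the tokens with $|C_z|<D$ have total size at least $64ND$. Hence $\sum_{i:2^i<D}m_i2^i\ge32ND$. Using (a) again,

$$30\Big|\bigcup_jU_j\Big|\ \ge\ 10\sum_j|U_j|\ \ge\sum_{i:2^i<D}\lfloor m_i/N\rfloor2^i\ \ge\ 32D-2D,$$

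and the request is met.

We now bound the payment. Consider a phase of cell $(i,j)$ that begins with $m$ tokens. If $m=0$, nothing is bought. Otherwise each purchase is uniform among at least $3m/8$ tokens. The tokens deleted during the phase form a fixed set of size at most $m/4$. So, conditioned on $\rho$ and on the past, each purchase is held to the end of the phase with probability at least $1/3$.

The number of such lasting purchases is at most the largest target of the phase. The expected number of purchases is therefore at most three times the expectation of that target. The largest target is at most the initial one, whose expectation is $m/N$, plus the total change of $h_{ij}$ during the phase.

Let $\mu_{ij}$ be the total number of updates of the cell. Every phase but the last accounts for more than $m/4$ updates, and the last has $m\le\mu_{ij}$. So the values $m$ sum to at most $5\mu_{ij}$. An update of cell $(i,j_0)$ affects only the targets $h_{ij}$ with $j\le j_0$, and changes each by at most $2/N$ in expected absolute value. The expected payment is thus at most

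$$\frac3N\sum_{i,j}2^j\Big(5\mu_{ij}+2\sum_{j_0\ge j}\mu_{ij_0}\Big)\le\frac{27}N\sum_{i,j}2^j\mu_{ij}\le\frac{54Y}{N}. \qquad ∎$$

We can now round one epoch of Algorithm 1. Let $\bar x_a$ be the weight of $a$ at the start of the epoch plus all its increases during the epoch. The *volume* of the epoch is $X=\sum_ac_a\bar x_a$.

**Theorem 3.3.** *For an epoch of volume $X$ that starts from $S_0$, we can maintain online, in polynomial time, a growing set $S\supseteq S_0$ that is $t$-good whenever a step $t$ ends during the epoch. At the end, $\mathbb E|S\setminus S_0|=O(X+1)$.*

*Proof.* We keep the invariant $B\subseteq R_t(S)$. To *connect* a vertex $v$, we take a path that defines $d(v)$ and add its $d(v)$ vertices outside $B\cup W_t$ to $S$. From then on $\Gamma_t(v)\subseteq R_t(S)$ in every step $t$.

*Near items.* Each near item $u$ draws $2\lambda$ independent uniform numbers from $[0,1]$. We connect $u$ the first time it is live and $x_u$ is at least one of these numbers. The expected number of seeds used is at most $\sum_u17\cdot2\lambda\bar x_u\le34X$.

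*Additions to the base.* Suppose that line 2 adds $v$. If $d(v)=0$, there is nothing to do.

If $v$ has near load at least 1, then a connected near item covers $v$, except with probability at most $e^{-2\lambda}\le n^{-2}$. In that event we connect $v$, using at most 17 seeds. These repairs cost $O(1)$ in expectation over the epoch.

Otherwise $v$ has far load at least 1, and we connect it. By (3), this costs $d(v)\le43\sum_ac_ax_a$, where the sum is over the live far items whose sets contain $v$. Once $v\in B$, each of these items $(u,j)$ has $d(u)\le8\cdot2^j$, so it is never live again in the epoch. These connections thus cost at most $43X$ in total.

*Far items.* Let $N=n(\lambda+1)$ be the number of far items. At the end of every step, we update the tokens so that each live far item $a$ has exactly $\lfloor Nx_a\rfloor$ tokens, with the scale and the set of $a$. We delete tokens only when their item stops being live or its set is replaced. This is possible because $x_a$ does not decrease between replacements.

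Let $y_1,y_2,\dots$ be the last weights that $a$ has with each of its successive sets in the epoch. Each replacement halves the weight, so $\sum_iy_i\le\bar x_a+\frac12\sum_iy_i$, and hence $\sum_iy_i\le2\bar x_a$. As $a$ is live during a single interval, at most $2N\bar x_a$ tokens are ever inserted for it. Therefore $Y\le2NX$.

We run the algorithm of Lemma 3.2 on these tokens, with the requests specified below. When it buys a token $z$ of item $(u,j)$, we connect $u$ and add $C_z\setminus W_t$ to $S$. This takes at most $43\cdot2^j$ seeds and puts $C_z$ into $R_t(S)$. The expected total is $O(X)$.

*End of a step.* If $D=t-|B|\le0$, the invariant gives $|R_t(S)|\ge t$. Otherwise it suffices that $R_t(S)$ contain $D$ vertices outside $B$. All loads are below 1, and the sum in line 3 is at least $71D$.

Suppose that the near items contribute at least $5D$ to this sum. By $2\lambda$ independent applications of Lemma 3.1, the connected live near items cover $D$ vertices, except with probability at most $n^{-2}$. In that event we add neighbours of $R_t(S)$ to $S$ until $|R_t(S)|\ge t$. These repairs also cost $O(1)$ in expectation over the epoch.

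Otherwise the far items contribute at least $66D$, and we issue the request $D$. Rounding down loses at most one token per item, so (b) holds. Condition (a) follows from the load bound and from (3), since $43/8<8$. The request is met, and the sets of present tokens avoid $B$. ∎

*Proof of Theorem 1(1).* Run Algorithm 1 without restarts. By Lemma 2.4 it performs at most $140k_s\lambda^2$ boosts, so its only epoch has volume $O(k_s\lambda^2)$. Seed the set $S$ of Theorem 3.3 as it grows. By Lemma 2.1, each $W_t$ is disclosed in time, and all vertices are active after step $n$. ∎

## 4 Finding the anchor

An offline algorithm can try every anchor for free, but our planner pays for each anchor that it follows and then leaves. Restarts make such a change cheap, because the seeds of a single epoch sustain the cascade by themselves. We choose among anchors by exponential weights, as is standard when combining online algorithms [2, 4].

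Let $k$ be a guess for $\min_sk_s$, and let $q=56k\lambda$. For every $s\in V$, simulate Algorithm 1 from the beginning and restart it after every $q$ boosts. For $S_0$ take the lexicographically first $t$-good set of size at most $k$, found by exhaustive search. This requires only $W_2,\dots,W_t$. *Abandon* $s$ if there is no such set, or if the number of restarts would exceed $5\lambda$.

**Lemma 4.1.** *Every epoch has volume $O(k\lambda)$. If $k\ge k_s$, then $s$ is never abandoned.*

*Proof.* Initially $\sum_ac_ax_a\le3$. An epoch adds at most $71q$ to this sum, and a restart halves it. By induction the sum is at most $71q$ at the start of each epoch, so the volume is at most $142q$.

If $k\ge k_s$, a suitable $S_0$ always exists. After $e$ restarts, Lemma 2.4 gives $56k\lambda e\le28k\lambda(5\lambda+e)$, that is, $e\le5\lambda$. ∎

Let $\omega_s=2^{-e}$ if the simulation for $s$ has had $e$ restarts, and let $\omega_s=0$ if $s$ is abandoned. We also simulate the rounding of Theorem 3.3 for every epoch.

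---

**ALGORITHM 2:** FollowAnchor

**Input:** Graph $G$, and the sets $W_2,W_3,\dots$, one per step.
**Output:** Seeds that activate $G$.

Set $k=1$. Draw independent exponential variables $\xi_s$ of mean 1 for $s\in V$. For $t=2,\dots,n$:

1. Advance all simulations to the end of step $t$.
2. While all anchors are abandoned, double $k$ and redo the simulations up to the end of step $t$.
3. Among the anchors with $\omega_s>0$, choose the one that minimizes $\xi_s/\omega_s$. Seed the current set $S$ of its current epoch.

---

*Proof of Theorem 1(2) and (3).* After step $t$ we have seeded a $t$-good set for some anchor, so the strategy is feasible by Lemma 2.1.

Fix one value of $k$. The weights $\omega_s$ start at 1 and evolve deterministically. Consider their changes one at a time. At any moment, $s$ is the minimizer in line 3 with probability $p_s=\omega_s/\sum_u\omega_u$.

A decrease of $\omega_s$ changes the chosen pair of anchor and epoch only if $s$ was the minimizer. It also multiplies $\sum_u\omega_u$ by at most $1-p_s/2$. This sum starts at $n$, and is at least $2^{-5\lambda}$ as long as it is positive. Hence the expected number of pairs chosen is at most

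$$1+2\ln\big(n2^{5\lambda}\big)=O(\lambda).$$

By Lemma 4.1 and Theorem 3.3, the final set $S$ of any one epoch has expected size $O(k\lambda)$. This set is independent of the variables $\xi_s$. We therefore use $O(k\lambda^2)$ seeds in expectation for this value of $k$. By Lemma 4.1 and (1), $k$ never exceeds $4\,\mathrm{opt}$. Summing over the powers of two proves part (2).

For part (3), perform no restarts, and abandon an anchor when its number of boosts exceeds $140k\lambda^2$. By Lemma 2.4, this does not happen if $k\ge k_s$. All simulations now take polynomial time. For each $k$, the same argument shows that $O(\lambda)$ anchors are chosen in expectation, and each costs $O(k\lambda^2)$ in expectation. ∎

## 5 Complexity

We now prove Theorem 2. Every seed set that we exhibit is connected and contains a fixed vertex $s$, so its size bounds both $\mathrm{opt}$ and $k_s$.

In *online set cover* there are $m$ sets, and $p$ elements arrive one by one. Each element reveals which sets contain it and must be covered at once. The aim is to choose few sets, and the instance is fixed in advance. We use two known results.

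- Levin [20] proved that every randomized algorithm has ratio $\Omega\big(\frac{\log m\log p}{\log\log m+\log\log p}\big)$, for all sufficiently large $m$ and $p$ with $\log^2p\le m\le2^p$.
- Korman [19] proved that, for polynomially related $m$ and $p$, every polynomial-time randomized algorithm has ratio $\Omega(\log m\log p)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We need only polynomially related $m$ and $p$. In this range we may assume that $p$ is known, since trying the guesses $m,m^2,m^4,\dots$ costs a constant factor. Part (1) of Theorem 2 then follows from the next lemma.

**Lemma 5.1.** *An $\alpha$-competitive strategy for online TD on $m(p+1)(p+2)$ vertices yields, with polynomial overhead, a $2\alpha$-competitive algorithm for online set cover with $m$ sets and $p$ elements.*

*Proof.* Let $M=m(p+1)$. Take disjoint cliques $Q_0,\dots,Q_p$ with $M$ vertices each, and fix $s\in Q_0$. For every set $h$, add a *gate* $w_h$ adjacent to $s$. For every $1\le i\le p$ and every $h$, add a *link* $y_{ih}$ adjacent to $w_h$ and to all of $Q_i$.

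The graph depends only on $m$ and $p$, and the set system is encoded in the thresholds. The vertices of $Q_0$ have threshold 2. For $i\ge1$, the vertices of $Q_i$ have threshold $iM+1$, and so does $y_{ih}$ if set $h$ contains element $i$. All other vertices have threshold $(p+1)M+1$.

Seeding $s$ and the gates of a cover activates $Q_0,Q_1,\dots,Q_p$ in turn, and then everything else. So $\mathrm{opt}$ is at most twice the size of a smallest cover.

Call element $i$ *served* if the planner has seeded a link $y_{ih}$, or the gate of a set containing $i$. Suppose that $i$ is not served and that there are fewer than $m$ seeds. We claim that a non-seed cannot be active if it lies in $Q_i$, is a link $y_{ih}$, or has threshold above $(i+1)M$.

Consider the first such vertex $v$ to activate. Before it does, fewer than $iM+mp+m=(i+1)M$ vertices are active. So $v$ has threshold $iM+1$, and it lies in $Q_i$ or is a link whose gate is inactive. No link to $Q_i$ is active yet. Hence the component of $v$ consists of $v$ and seeds in $Q_i$, and it has at most $m$ vertices. This contradiction proves the claim.

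By the claim, fewer than $(i+1)M$ vertices are active while $i$ is not served. No threshold above $(i+1)M$ is then disclosed, and everything the planner sees is determined by the first $i$ elements.

When element $i$ arrives, we can therefore continue to simulate the planner until $i$ is served or there are $m$ seeds. We choose every set whose gate is seeded. If $i$ is served but still uncovered, we choose any set containing it and charge this to a seeded link $y_{ih}$. If there are $m$ seeds, we choose all sets. We never choose more sets than the planner has seeds. ∎

For parts (2) and (3), let $M\ge3$, and take disjoint cliques $Q_0,\dots,Q_M$ with $M$ vertices each. Join a vertex $s\in Q_0$ to one *gate* $w_h\in Q_h$ for each $h\ge1$. This graph has $n=M(M+1)$ vertices and diameter 4. The vertices of $Q_0$ have threshold 2.

*Proof of Theorem 2(2).* Give the non-gates outside $Q_0$ threshold $M+1$. For an order of the gates, to be chosen below, give the $i$th gate threshold $(i+1)M+1$ if $i<M$, and give the last gate threshold $n$. Then $l=M+2$. Seeding $s$ and the last gate activates two cliques, and the others follow in order.

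We order the gates as the deterministic planner seeds them. Suppose that it has seeded $i\le M-2$ gates and fewer than $M$ vertices in all. Every active non-seed then lies in $Q_0$ or in one of these $i$ cliques. Indeed, as long as this holds, fewer than $(i+2)M$ vertices are active, so no other gate activates or discloses. A non-gate outside $Q_0$ cannot activate before its gate.

What the planner sees is thus consistent with every order of the remaining gates, and the order is well defined. The planner uses at least $M-1$ seeds, while two suffice. ∎

*Proof of Theorem 2(3).* Choose $h\in\{1,\dots,M\}$ uniformly. Give the non-gates of $Q_h$ threshold $M+1$, and give all other vertices outside $Q_0$ threshold $2M+1$. The seeds $s$ and $w_h$ activate the graph.

As long as $w_h$ is not a seed and there are fewer than $M$ seeds, no non-seed outside $Q_0$ activates. During this time the planner's observations do not depend on $h$. With probability at least $1/2$, its first $\lfloor M/2\rfloor$ seeds therefore miss $w_h$. So for some $h$ it uses $\Omega(M)$ seeds in expectation. ∎

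## 6 Further Work

We have shown that a planner who learns thresholds only as the cascade reaches them loses a factor between $\Omega(\log^2n/\log\log n)$ and $O(\log^2n)$. By Lemma 5.1, a stronger unconditional bound for online set cover with polynomially related parameters would carry over to our problem.

We do not know whether the ratio $O(\log^2 n)$ can be reached in polynomial time when no anchor is given. The only superpolynomial operation in Algorithm 2 is the search for a small $t$-good set. A deterministic polynomial-time $O(\log n)$-approximation for that offline task would suffice, as each epoch costs $O(k\log n)$ seeds in any case.

Our analysis also uses the exact values that vertices disclose, since these keep Algorithm 1 independent of the rounding. Does Theorem 1 still hold if a vertex announces only that it has become willing to join?
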